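\documentclass[review]{elsarticle}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{example}[theorem]{\bf Example}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\begin{frontmatter}

\title{Structured eigenvalue backward errors for rational matrix polynomials with perturbed scalar functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the backward error of an approximate eigenvalue $\lambda$ of an $n\times n$ rational matrix polynomial $G$ when its scalar functions are perturbed together with its coefficient matrices. Prajapati and Sharma left this problem open. We treat unstructured perturbations and ten symmetry structures. For sufficiently small backward errors, the complexity of the problem changes at the threshold $\gamma_*=2\varrho^2(1+\kappa^2)-1$, where $\kappa$ bounds the sensitivity to the scalar perturbations and $\varrho$ bounds the cost of preserving the structure. Fix $\varrho$, $\kappa$, $\gamma$ and $r$, and suppose that the singular values of $G(\lambda)$ satisfy $\sigma_{n-r}/\sigma_n\ge\gamma$. If $\gamma>\gamma_*$, the backward error has a fully polynomial approximation scheme. For $r=1$ it is determined by the unique stationary point of an explicit function in a sublevel set, which is found by one singular value decomposition and a linearly convergent iteration. If $\gamma<\gamma_*$, approximation to relative accuracy $n^{-9}$ is NP-hard. This holds for every structure (with $r\ge2$ in the skew-symmetric case), every $\kappa>0$, and every $\varrho$ in an explicit range that depends on the structure.
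\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns the \emph{rational eigenvalue problem} (REP) $G(z)x=0$ for an $n\times n$ \emph{rational matrix polynomial} (RMP)
\begin{equation}\label{rmp}
G(z)=\sum_{p=0}^d z^pA_p+\sum_{j=1}^k w_j(z)E_j,\qquad w_j(z)=\frac{s_j(z)}{q_j(z)},
\end{equation}
with scalar polynomials $s_j,q_j$, and with $d\ge1$ and $n\ge2$. Given $\lambda\in\C$, we ask for the smallest structure-preserving change of \emph{all} the data $A_p,E_j,s_j,q_j$ that makes $\lambda$ an eigenvalue.

In applications the scalar functions are no more exact than the matrices. In the fluid-solid model $A-zB+\sum_j\frac{z}{z-\pi_j}E_j$, for instance, the poles $\pi_j$ are computed from physical constants~\cite{MV}. Keeping them fixed can change the backward error by an arbitrarily large factor.

\begin{example}{\rm
Let $0<\tau<1<h$, $\lambda=0$ and
\[
G(z)=\begin{bmatrix}\tau-h&0\\0&1\end{bmatrix}+zI_2+\frac1{z+1/h}\begin{bmatrix}1&0\\0&0\end{bmatrix}.
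\]
With the scalar function fixed, the backward error of~\cite{PS} is $\tau/\sqrt{1+h^2}$. Moving the pole by $\tau/(h(h-\tau))$ also makes $\lambda$ an eigenvalue. For large $h$ this change is about $h$ times smaller.}
\end{example}

Structured eigenvalue backward errors of matrix polynomials were obtained in~\cite{BKMS1,BKMS2,PS0}. Prajapati and Sharma~\cite{PS} extended them to RMPs with the $w_j$ held fixed, and posed the case of perturbed $w_j$ as an open problem. The $w_j$ are also fixed in the work on eigenpair backward errors~\cite{AM,Ah,GR} and on structured condition numbers~\cite{KPS}. The backward errors of Rosenbrock system matrices~\cite{LPSB,PS2} do let the poles move, but they perturb full blocks of a realization and preserve neither the form~\eqref{rmp} nor a symmetry.

We consider unstructured RMPs and the structures of Table~\ref{tab}. Three numbers, defined in Section~\ref{sec:prelim}, describe a problem. The number $\kappa$ bounds the effect of the scalar perturbations relative to that of the matrix perturbations. The number $\varrho\ge1$ bounds the cost of preserving the structure. The number $\omega$ bounds the nonlinear terms, and it is of the order of the backward error itself. Our results compare the singular values of $G(\lambda)$ with
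\begin{equation}\label{thr}
\gamma_*:=2\varrho^2(1+\kappa^2)-1 .
\end{equation}
\begin{itemize}
\item Suppose that $\sigma_{n-1}/\sigma_n>\gamma_*$ and that $\omega$ is below an explicit bound. Then the backward error is given exactly by the only stationary point of an explicit function in a sublevel set. A gradient method converges to it linearly and yields two-sided bounds at each step (Theorem~\ref{thm:simple}).
\item Suppose that $\sigma_{n-r}/\sigma_n\ge\gamma>\gamma_*$, with $\varrho,\kappa,\gamma,r$ fixed, and that $\omega$ is small. Then relative accuracy $\delta$ is reached in time polynomial in the input size and $1/\delta$ (Theorem~\ref{thm:mult}). The threshold does not depend on $r$.
\item For $\kappa>0$ and $\varrho$ as in the last column of Table~\ref{tab}, the number $\gamma_*$ cannot be lowered unless ${\rm P}={\rm NP}$, however small $\omega$ is (Theorem~\ref{thm:hard}). Here $r\ge2$ in the skew-symmetric case.
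\end{itemize}
In particular, unless ${\rm P}={\rm NP}$, none of these structures admits a general formula that can be evaluated in polynomial time.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}\hline
\textbf{Structure}&\textbf{Identity}&\textbf{Critical set}&\textbf{$\varrho$ in Theorem~\ref{thm:hard}}\\\hline
unstructured&none&--&$1$\\
(skew-)symmetric&$G(z)^T=\pm G(z)$&--&$1$\\
T-even&$G(z)^T=G(-z)$&--&$\ge1$\\
T-odd&$G(z)^T=-G(-z)$&--&$>1$\\
(skew-)Hermitian&$G(z)^*=\pm G(\bar z)$&$\R$&$1$ or $>\sqrt2$\\
$*$-even, $*$-odd&$G(z)^*=\pm G(-\bar z)$&$i\R$&$1$ or $>\sqrt2$\\
$*$-palindromic&$G(z)^*=\bar z^dG(1/\bar z)$&$|z|=1$&$\ge1$\\
T-palindromic&$G(z)^T=z^dG(1/z)$&--&$\ge1$\\\hline
\end{tabular}
\caption{Symmetry structures.}\label{tab}
\end{table}

Our problem is a structured distance to singularity, and some problems of this family are known to be NP-hard~\cite{BYDM}; see the survey~\cite{NP}. The closest positive result we know is due to Cifuentes~\cite{Ci}. For affine structures and the Frobenius norm, his semidefinite relaxation is exact in a sufficiently small neighbourhood of a singular matrix that satisfies a regularity condition. Sufficient gap conditions for uniqueness also occur in eigenvector-dependent eigenvalue problems~\cite{CZBL}. In the present paper the gap condition is explicit, independent of $n$ and $k$, and matched by a hardness result.

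Section~\ref{sec:prelim} eliminates the matrix perturbations. Sections~\ref{sec:simple} and~\ref{sec:mult} treat one and several small singular values. Section~\ref{sec:hard} proves NP-hardness.

\paragraph{Notations} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\sigma_1\ge\dots\ge\sigma_n$ for singular values. The symbol $\star\in\{*,T\}$ is the operation in the identity of Table~\ref{tab}, with $\star=*$ in the unstructured case. We put $x^\#:=(x^\star)^*$, which is $x$ or $\bar x$. For a function of $\theta\in\R^m$, the derivative in the direction $h$ is $Y'(\theta)[h]$, and derivatives carry the induced norms. The norm of a real quadratic form $\psi$ on $\C$ is $\max_{|\xi|=1}|\psi(\xi)|$.

\section{Preliminaries}\label{sec:prelim}

We perturb the scalar functions to
\[
w_j(z;\theta)=\frac{s_j(z)+\delta s_j(z;\theta)}{q_j(z)+\delta q_j(z;\theta)},\qquad\theta\in\R^m,
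\]
where the polynomials $\delta s_j,\delta q_j$ depend linearly on $\theta$. This dependence is part of the data. Thus $\theta$ may list, with any weights, the changes of all free coefficients, of the numerators only, or of the poles only.

A structured RMP comes with signs $\epsilon_j$ such that $E_j^\star=\epsilon_jE_j$. Its polynomial part satisfies the identity of Table~\ref{tab}, and so does $w_j(z;\theta)E$ for all $\theta$ and all $E$ with $E^\star=\epsilon_jE$. This includes the structures of~\cite{PS}. Let $\mathbb S$ be the real space of tuples $\Delta=(\Delta A_0,\dots,\Delta A_d,\Delta E_1,\dots,\Delta E_k)$ such that $\sum_pz^p\Delta A_p$ satisfies the identity and $\Delta E_j^\star=\epsilon_j\Delta E_j$. In the unstructured case $\mathbb S$ contains all tuples. As in~\cite{PS}, we use the norm $\nrm\Delta^2=\sum_p\|\Delta A_p\|^2+\sum_j\|\Delta E_j\|^2$.

\medskip\noindent\textbf{Assumption.} No $q_j$ vanishes at $\lambda$, and $G(\lambda)$ is nonsingular. Moreover, $\lambda\ne0$ in the T-odd case and $\lambda\ne-1$ in the T-palindromic case.

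\begin{definition}
The \emph{structured eigenvalue backward error with perturbed scalar functions} is
\[
\eta^{\mathbb S}_w(G,\lambda):=\inf\Big\{\sqrt{\|\theta\|^2+\nrm\Delta^2}\,:\,
\det\Big(\sum_{p}\lambda^p(A_p-\Delta A_p)+\sum_{j}w_j(\lambda;\theta)(E_j-\Delta E_j)\Big)=0\Big\},
\]
where $\Delta\in\mathbb S$ and no perturbed denominator vanishes at $\lambda$.
\end{definition}

We need the following known mapping results.

\begin{lemma}[\cite{MMT,DKW,BKMS2}]\label{lem:map}
Let $x,v,v'\in\C^n$, $\|x\|=1$ and $\epsilon=\pm1$.
\begin{enumerate}
\item[\rm(i)] A matrix $D=\epsilon D^\star$ with $Dx=v$ exists if and only if $(x^\star v)^\star=\epsilon x^\star v$. Its least possible norm is $\|v\|$.
\item[\rm(ii)] A matrix $D$ with $Dx=v$ and $D^\star x=v'$ exists if and only if $x^\star v'=(x^\star v)^\star$. Its least possible norm is $\max\{\|v\|,\|v'\|\}$.
\end{enumerate}
\end{lemma}

Let $\Lambda(\theta)=[1,\lambda,\dots,\lambda^d,w_1(\lambda;\theta),\dots,w_k(\lambda;\theta)]$. Put $N(\theta)=\|\Lambda(\theta)\|$, except for the palindromic structures, where
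\[
N(\theta)^2=\tfrac14\sum_{p=0}^d\big(|\lambda|^p+|\lambda|^{d-p}\big)^2+\sum_{j=1}^k|w_j(\lambda;\theta)|^2 .
\]
Define
\[
Y(\theta):=\frac1{N(\theta)}\Big(\sum_p\lambda^pA_p+\sum_jw_j(\lambda;\theta)E_j\Big).
\]
Let $\mathbb S_1\subseteq\C^{d+k+1}$ be the space defined by the same relations as $\mathbb S$, for $1\times1$ matrices. In the skew-symmetric case, and when $\lambda$ lies on the critical set, put $\psi_\theta=0$. In all other cases the first $d+1$ coordinates already give $\Lambda(\theta)\mathbb S_1=\C$, and we put
\begin{equation}\label{psi}
\psi_\theta(\xi):=\min\{\|a\|^2:\ a\in\mathbb S_1,\ \Lambda(\theta)a=N(\theta)\xi\}-|\xi|^2,\qquad\xi\in\C .
\end{equation}
This is a real quadratic form in $\xi$ that depends smoothly on $\theta$. It is nonnegative, since $|\Lambda a|\le N\|a\|$ on $\mathbb S_1$. It vanishes in the unstructured and symmetric cases. For $\star=T$ it is a multiple of $|\xi|^2$, because $\mathbb S_1$ is then a complex subspace.

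For fixed $\theta$ and $x$, the next lemma is an eigenpair backward error formula of the kind found in~\cite{AA,AM}.

\begin{lemma}\label{lem:red}
We have $\eta^{\mathbb S}_w(G,\lambda)^2=\inf\{f(\theta,x):\|x\|=1\}$, where
\begin{equation}\label{f}
f(\theta,x):=\|\theta\|^2+\|Y(\theta)x\|^2+\psi_\theta\big(x^\star Y(\theta)x\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\theta$ and a unit vector $x$, and put $v=Y(\theta)x$ and $\xi=x^\star v$. For the components $\Delta_i$ of $\Delta$ write $\Delta_ix=a_ix^\#+y_i$ with $x^\star y_i=0$. By Lemma~\ref{lem:map}, the only restriction on these data is $a\in\mathbb S_1$, and the least value of $\nrm\Delta^2$ is $\|a\|^2+\sum_i\|y_i\|^2$. In the palindromic cases $\|y_p\|$ is to be replaced here by $\max\{\|y_p\|,\|y_{d-p}\|\}$ for $0\le p\le d$.

The perturbed matrix annihilates $x$ if and only if
\[
\Lambda a=N\xi\qquad\text{and}\qquad\sum_i\Lambda_iy_i=N(v-\xi x^\#).
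\]
By the Cauchy--Schwarz inequality and the choice of $N$, the least contribution of the $y_i$ is $\|v-\xi x^\#\|^2=\|v\|^2-|\xi|^2$. When~\eqref{psi} applies, the least contribution of $a$ is $|\xi|^2+\psi_\theta(\xi)$.

In the skew-symmetric case $\xi=0$. On the critical set, the identity of Table~\ref{tab} shows that $\Lambda\mathbb S_1$ is a real line. This line contains $N\xi$, since $(x^\star A_0x,\dots,x^\star E_kx)\in\mathbb S_1$. The space $\mathbb S_1$ has a real basis that is an orthonormal basis of $\C^{d+k+1}$. Hence $\Lambda$ has norm $\|\Lambda\|=N$ on $\mathbb S_1$, and the least contribution of $a$ is $|\xi|^2$.
\end{proof}

The proof also constructs an optimal perturbation from a minimizer of $f$. The function $f$ does not depend on the phase of $x$, and we identify unit vectors that differ by a phase.

\begin{definition}\label{def:bdd}
Let $\sigma:=\sigma_n(Y(0))$, $\varrho\ge1$ and $\kappa,\omega\ge0$. The problem is \emph{$(\varrho,\kappa,\omega)$-bounded} if, for $\|\theta\|\le3\varrho\sigma$, no perturbed denominator vanishes at $\lambda$ and
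\[
\|\psi_\theta\|\le\varrho^2-1,\qquad\|Y'(\theta)\|\le\kappa,\qquad
\max\{\sigma\|Y''(\theta)\|,\ \sigma\|\psi_\theta'\|,\ \sigma^2\|\psi_\theta''\|\}\le\omega .
\]
We write $K:=\sqrt{1+\kappa^2}$ and $\gamma_r:=\sigma_{n-r}(G(\lambda))/\sigma_n(G(\lambda))$ for $1\le r<n$.
\end{definition}

\begin{remark}{\rm
Any upper bounds may be used, for example $\|Y'\|\le\|\sum_i(\partial_iY)^*\partial_iY\|^{1/2}$. We may take $\varrho=1$ whenever $\psi=0$. For Hermitian coefficients and $\lambda\notin\R$ we have $1+\|\psi_\theta\|=2/(1-|\Lambda\Lambda^T|/\|\Lambda\|^2)\ge2$, which explains the number $\sqrt2$ in Table~\ref{tab}.

Let $\lambda$ tend to an eigenvalue of geometric multiplicity $r$ at which no $q_j$ vanishes, in such a way that $\psi$ and its first two derivatives stay bounded. Then $\varrho$ and $\kappa$ can be kept fixed, while $\omega=O(\sigma)\to0$ and $\gamma_r\to\infty$. So the hypotheses of Theorem~\ref{thm:mult}, and for $r=1$ those of Theorem~\ref{thm:simple}, are eventually satisfied.}
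\end{remark}

In Sections~\ref{sec:simple} and~\ref{sec:mult} we \emph{scale} the problem: $Y(\theta)$ stands for $Y(\sigma\theta)/\sigma$, and $\psi_\theta$ for $\psi_{\sigma\theta}$. Then $G_0:=Y(0)$ has smallest singular value $1$, the minimum of~\eqref{f} is $(\eta_w^{\mathbb S}/\sigma)^2$, and
\begin{equation}\label{bounds}
\|\psi_\theta\|\le\varrho^2-1,\qquad\|Y'\|\le\kappa,\qquad\|Y''\|,\ \|\psi'\|,\ \|\psi''\|\le\omega
\end{equation}
for $\|\theta\|\le3\varrho$. On this ball
\begin{equation}\label{low}
1\le\|G_0x\|\le\|Y(\theta)x\|+\kappa\|\theta\|\le K\sqrt{f(\theta,x)} .
\end{equation}
A right singular vector $x_0$ of $G_0$ for the singular value $1$ gives $f(0,x_0)\le\varrho^2$. Thus $\sigma/K\le\eta_w^{\mathbb S}\le\varrho\sigma$.

\section{One small singular value}\label{sec:simple}

The function $f$ is not convex. We show that, above the threshold, it nevertheless lies above its tangent planes throughout a sublevel set that contains $(0,x_0)$. For later use we restrict $x$ to a subspace $\mathcal X\subseteq\C^n$, and we allow $Y$ to be any $C^2$ matrix function that satisfies the following.

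\medskip\noindent\textbf{Hypothesis (H).} The bounds~\eqref{bounds} hold for $\|\theta\|\le2\varrho$. The two smallest singular values of the restriction of $G_0=Y(0)$ to $\mathcal X$ are at least $1$ and $\gamma$, respectively. For some $\eps\in(0,1)$,
\[
2\varrho^2K^2\le(1-\eps)(1+\gamma),\qquad\omega\le\frac{\eps}{24\varrho^2}.
\]

Let $\mathcal L=\{(\theta,x):x\in\mathcal X,\ \|x\|=1,\ f(\theta,x)\le\varrho^2\}$. For $(\theta,x)\in\mathcal L$ put
\[
v=Y(\theta)x,\qquad\xi=x^\star v,\qquad\phi=\big(\|v\|^2+\psi_\theta(\xi)\big)^{1/2},
\]
and define $\zeta\in\C$ by $\psi_\theta(\xi+\xi')=\psi_\theta(\xi)+2\re(\bar\zeta\xi')+\psi_\theta(\xi')$ for all $\xi'$. Consider the real-linear map $Zy=Y(\theta)y+\zeta y^\#$, and write $Zx=Pu$ with $P\ge0$ and $\|u\|=1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{zeta}
|\zeta|^2\le(\varrho^2-1)\psi_\theta(\xi),\qquad P\le\|v\|+|\zeta|\le\varrho\phi\le\varrho^2 .
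\end{equation}
Define the real-bilinear map $B:\C^n\times\C^n\to\R^m$ by $h^TB(a,y)=\re(a^*Y'(\theta)[h]y)$. It satisfies $\|B(a,y)\|\le\kappa\|a\|\|y\|$.

For any $\theta_1$, any unit vector $x_1$, and $\xi_1=x_1^\star Y(\theta_1)x_1$, expanding the squares gives
\begin{equation}\label{shift}
\|Y(\theta_1)x_1\|^2+\psi_\theta(\xi_1)-\phi^2=\|Y(\theta_1)x_1+\zeta x_1^\#\|^2-P^2+\psi_\theta(\xi_1-\xi).
\end{equation}
Hence the derivative of $f$ at $(\theta,x)$ in a direction $(h,y)$ with $y\perp x$ is
\begin{equation}\label{Df}
Df[h,y]=2h^T\big(\theta+PB(u,x)\big)+\psi_\theta'[h](\xi)+2P\re(u^*Zy).
\end{equation}
The constant~\eqref{thr} comes from the next lemma.

\begin{lemma}\label{lem:gap}
Assume {\rm(H)}. Let $(\theta,x)\in\mathcal L$, let $y\in\mathcal X$ be a unit vector orthogonal to $x$, and let $c,s\ge0$ with $c^2+s^2=1$. Put
\[
b=\frac{G_0y}{\|G_0y\|},\qquad S=\re(b^*Zy),\qquad
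\mathbf n=\tfrac12\big(B(u,cy-sx)+B(b,cx+sy)\big),
\]
and $\Sigma=\|G_0x\|+\|G_0y\|$. Then $\|\mathbf n\|\le\kappa$, $\Sigma\ge2K^2P$, and
\[
S-(1+2\|\mathbf n\|^2)P\ge\tfrac{\eps}{2}\Sigma .
\]
\end{lemma}
\begin{proof}
The sum of the column norms of $G_0[x\ y]$ is at least the sum of its singular values. By interlacing, $\Sigma\ge1+\gamma$. Thus $(1-\eps)\Sigma\ge2\varrho^2K^2\ge2K^2P$.

Let $\mathbf m=\frac12(B(u,x)+B(b,y))$. Write the reflection $\left[\begin{smallmatrix}-s&c\\c&s\end{smallmatrix}\right]$ as $o_+o_+^T-o_-o_-^T$, where $o_\pm\in\R^2$ are orthonormal. Then
\[
\mathbf m\pm\mathbf n=B\big([u\ b]o_\pm,\,[x\ y]o_\pm\big).
\]
The vectors $[x\ y]o_\pm$ have norm $1$, and $\|[u\ b]o_+\|^2+\|[u\ b]o_-\|^2=2$. The parallelogram law gives $\|\mathbf m\|^2+\|\mathbf n\|^2\le\kappa^2$. It therefore suffices to prove $S-gP\ge\eps\Sigma/2$ for
\[
g:=1+2\kappa^2-2\|\mathbf m\|^2\ \ge\ 1+2\|\mathbf n\|^2 .
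\]

Put $a=G_0x/\|G_0x\|$, $\alpha=\|a-u\|$ and $W=\|B(a,x)+B(b,y)\|$. We claim that
\begin{equation}\label{W}
W^2\le g\alpha^2+4K^4-(1+g)^2=g\alpha^2+4\|\mathbf m\|^2\big(2K^2-\|\mathbf m\|^2\big).
\end{equation}
If $\|\mathbf m\|^2\le\frac12$, then $g\ge2\kappa^2$ and $W^2\le(2\|\mathbf m\|+\kappa\alpha)^2\le8\|\mathbf m\|^2+2\kappa^2\alpha^2$. This gives~\eqref{W}, because $2K^2-\|\mathbf m\|^2\ge2$. If $\frac12<\|\mathbf m\|^2\le\kappa^2$, then the last term of~\eqref{W} is at least $4K^2-1$, whereas $W^2\le4\kappa^2$.

By Taylor's theorem, $\|G_0-Y(\theta)+Y'(\theta)[\theta]\|\le\omega\varrho^2/2$. Hence
\[
\Sigma=\re(a^*G_0x+b^*G_0y)\le\re(a^*v)+S+|\zeta|+W\|\theta\|+\omega\varrho^2 .
\]
Add $g$ times the inequality $P\le\re(u^*v)+|\zeta|$, and note that $\|a+gu\|^2=(1+g)^2-g\alpha^2$. By~\eqref{zeta}, the Cauchy--Schwarz inequality and~\eqref{W},
\begin{align*}
\Sigma-\omega\varrho^2-(S-gP)&\le\|a+gu\|\,\|v\|+(1+g)\sqrt{\varrho^2-1}\sqrt{\psi_\theta(\xi)}+W\|\theta\|\\
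&\le\sqrt{f(\theta,x)}\,\big(\varrho^2(1+g)^2-g\alpha^2+W^2\big)^{1/2}\\
&\le\varrho\big(4K^4+(\varrho^2-1)(1+g)^2\big)^{1/2}\le2\varrho^2K^2 .
\end{align*}
The last step uses $1+g\le2K^2$. The lemma follows from $2\varrho^2K^2\le(1-\eps)\Sigma$ and $\omega\varrho^2\le\eps\Sigma/2$.
\end{proof}

On the directions $(h,y)$ with $y\in\mathcal X$ and $y\perp x$, we use the norm
\[
\|(h,y)\|_0=\big(\|h\|^2+\|G_0y\|^2\big)^{1/2}.
\]
Let $\nabla f$ be the gradient with respect to the corresponding real inner product. Put
\[
\mu:=\frac{\eps^3}{30K^2},\qquad L:=1600\varrho^4K^2 .
\]

\begin{lemma}\label{lem:two}
Assume {\rm(H)}. Let $(\theta,x)$ and $(\theta_1,x_1)$ belong to $\mathcal L$. Put $h=\theta_1-\theta$, and choose the phase of $x_1$ so that $x_1=cx+sy$, with $c,s,y$ as in Lemma~\ref{lem:gap}. Then
\[
f(\theta_1,x_1)\ge f(\theta,x)+Df[h,csy]+\mu\|(h,sy)\|_0^2 .
\]
\end{lemma}
\begin{proof}
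We keep the notation of Lemma~\ref{lem:gap}. Put $t=2Ps$, $u_1=cu+sb$, $p_1=Y(\theta_1)x_1+\zeta x_1^\#$ and
\begin{equation}\label{e}
e=p_1-Pu_1=s(Zy-Pb)+(Y(\theta_1)-Y(\theta))x_1 .
\end{equation}
Then $p_1=cPu+sZy+Y'(\theta)[h]x_1+Rx_1$ with $\|R\|\le\omega\|h\|^2/2$. Insert this in the middle term of $\|p_1\|^2=\|e\|^2+2P\re(u_1^*p_1)-P^2\|u_1\|^2$. The terms that contain $\re(u^*b)$ cancel, and $B(u_1,x_1)=B(u,x)+2s\mathbf n$. We obtain
\begin{align*}
\|p_1\|^2-P^2={}&2Ph^TB(u,x)+2Pcs\re(u^*Zy)\\
&+\|e\|^2+2Ps^2(S-P)+2t\,h^T\mathbf n+2P\re(u_1^*Rx_1).
\end{align*}
Lemma~\ref{lem:gap} gives $2Ps^2(S-P)\ge t^2\|\mathbf n\|^2+\frac\eps2K^2t^2$. In view of~\eqref{shift} and~\eqref{Df},
\begin{equation}\label{ME}
f(\theta_1,x_1)-f(\theta,x)-Df[h,csy]\ge\mathcal M+\mathcal E,
\end{equation}
where
\begin{align*}
\mathcal M&=\|h+t\mathbf n\|^2+\tfrac\eps2K^2t^2+\|e\|^2,\\
\mathcal E&=2P\re(u_1^*Rx_1)+\psi_{\theta_1}(\xi_1)-\psi_\theta(\xi_1)-\psi'_\theta[h](\xi).
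\end{align*}

We have $\|h\|\le\|h+t\mathbf n\|+Kt$. Also $\xi_1-\xi=x_1^\star e+Ps\big((cy-sx)^\star u+x_1^\star b\big)$, so $|\xi_1-\xi|\le\|e\|+t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{hM}
\|h\|^2+\|e\|^2\le3\mathcal M/\eps,\qquad|\xi_1-\xi|^2\le3\mathcal M/\eps .
\end{equation}
Since $P\le\varrho^2$, $\|u_1\|\le\sqrt2$ and $|\xi|,|\xi_1|\le\varrho$, Taylor's theorem gives
\[
|\mathcal E|\le2\omega\varrho^2\|h\|^2+2\omega\varrho\|h\|\,|\xi_1-\xi|\le12\omega\varrho^2\mathcal M/\eps\le\mathcal M/2 .
\]
Finally, multiply~\eqref{e} by $b^*$ and take real parts. Lemma~\ref{lem:gap} and~\eqref{hM} yield
\[
\tfrac\eps2s\|G_0y\|\le s(S-P)\le\|e\|+\kappa\|h\|\le K\sqrt{3\mathcal M/\eps}.
\]
Hence $\|(h,sy)\|_0^2\le15K^2\mathcal M/\eps^3$, and the result follows from~\eqref{ME}.
\end{proof}

We now consider the iteration
\begin{equation}\label{step}
(h,y)=-\frac1L\nabla f(\theta,x),\qquad(\theta,x)\ \longmapsto\ \Big(\theta+h,\ \frac{x+y}{\|x+y\|}\Big).
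\end{equation}
Its convergence follows from Lemma~\ref{lem:two} by Polyak's argument~\cite{Po}.

\begin{lemma}\label{lem:conv}
Assume {\rm(H)} and $\mathcal L\ne\emptyset$, and let $f_*=\min_{\mathcal L}f$. Then $\mathcal L$ contains exactly one stationary point of $f$, and it is the minimizer. On $\mathcal L$ we have $f-f_*\le\|\nabla f\|_0^2/(4\mu)$. The step~\eqref{step} maps $\mathcal L$ into itself and multiplies $f-f_*$ by at most $1-2\mu/L$.
\end{lemma}
\begin{proof}
The set $\mathcal L$ is compact, so a minimizer exists, and it is stationary. By Lemma~\ref{lem:two}, a stationary point in $\mathcal L$ has a smaller value than every other point of $\mathcal L$. Next take the minimizer as $(\theta_1,x_1)$ in that lemma. With $\ell=\|(h,sy)\|_0$ we get
\[
f-f_*\le\ell\|\nabla f\|_0-\mu\ell^2\le\|\nabla f\|_0^2/(4\mu).
\]

Now let $(h,y)$ be any direction with $\|(h,y)\|_0=1$, so that $\|h\|,\|y\|\le1$. For $0\le t\le1$ put $\theta_t=\theta+th$, $x_t=x+ty$, $v_t=Y(\theta_t)x_t$, $\xi_t=x_t^\star v_t$ and
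\[
\Phi(t)=\|\theta_t\|^2+\|v_t\|^2+\psi_{\theta_t}(\xi_t).
\]
As $\|x_t\|^2=1+t^2\|y\|^2$, we have $f(\theta_t,x_t/\|x_t\|)\le\Phi(t)$ and $\Phi'(0)=Df[h,y]$. Moreover $\|\theta_t\|\le2\varrho$, and
\[
\|v_t'\|\le\sqrt2\kappa+1+2\varrho\kappa\le4\varrho K,\qquad\|v_t''\|\le\sqrt2\omega+2\kappa .
\]
So $v_t,v_t',v_t''$ have norm at most $C=5\varrho K$, and $\xi_t,\xi_t',\xi_t''$ have modulus at most $4C$. Consequently
\[
|\Phi'(0)|,\ |\Phi''(t)|\le2\varrho+4C^2+16C^2\big(4(\varrho^2-1)+5\omega\big)\le64\varrho^2C^2=L .
\]
Thus the step~\eqref{step} has length $\|\nabla f\|_0/L\le1$. It lowers $f$ by at least $\|\nabla f\|_0^2/(2L)\ge(2\mu/L)(f-f_*)$.
\end{proof}

\begin{theorem}\label{thm:simple}
Let $G$ be unstructured or have a structure from Table~\ref{tab}, and let the problem be $(\varrho,\kappa,\omega)$-bounded. Suppose that $\gamma_1>\gamma_*$ and $\omega\le\eps/(24\varrho^2)$, where $\eps=(\gamma_1-\gamma_*)/(\gamma_1+1)$.
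\begin{enumerate}
\item[\rm(i)] The scaled function $f$ has exactly one stationary point $(\hat\theta,\hat x)$ with $f\le\varrho^2$, and
\[
\eta_w^{\mathbb S}(G,\lambda)=\sigma\sqrt{f(\hat\theta,\hat x)}.
\]
\item[\rm(ii)] The iterates $(\theta_i,x_i)$ of~\eqref{step}, started at $(0,x_0)$, satisfy
\[
0\le f(\theta_i,x_i)-\frac{\eta_w^{\mathbb S}(G,\lambda)^2}{\sigma^2}\le
\min\Big\{\Big(1-\frac{2\mu}L\Big)^i\varrho^2,\ \frac{\|\nabla f(\theta_i,x_i)\|_0^2}{4\mu}\Big\}.
\]
\item[\rm(iii)] After one singular value decomposition of $G(\lambda)$ and the evaluation of the scalar polynomials at $\lambda$, each step costs $O((d+k)n^2+km)$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}
Hypothesis (H) holds with $\mathcal X=\C^n$, and $(0,x_0)\in\mathcal L$. So (i) and (ii) follow from Lemmas~\ref{lem:red} and~\ref{lem:conv}. The derivative~\eqref{Df} needs $O(d+k)$ matrix-vector products and the derivatives of the numbers $w_j(\lambda;\theta)$. If $Df[0,y]=\re(g^*y)$ and $H=(G_0^*G_0)^{-1}$, then the second component of $\nabla f$ is $Hg-(x^*Hg/x^*Hx)Hx$. This proves (iii).
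\end{proof}

\begin{remark}{\rm
Suppose that $\psi=0$, as for unstructured and symmetric RMPs, or for Hermitian RMPs and real $\lambda$. With $\varrho=1$ the threshold is $1+2\kappa^2$. In the unscaled variables, part (i) says that $\eta_w^{\mathbb S}=(\|\theta\|^2+t^2)^{1/2}$, where $(\theta,t,u,x)$ is the solution of
\[
Y(\theta)x=tu,\qquad Y(\theta)^*u=tx,\qquad\theta_i=-t\re\big(u^*\partial_iY(\theta)x\big)\quad(i=1,\dots,m)
\]
with $t>0$, $\|u\|=\|x\|=1$ and $\|\theta\|^2+t^2\le\sigma^2$. This solution is unique up to a common phase of $u$ and $x$.}
\end{remark}

\begin{remark}{\rm
For skew-symmetric $G$ the singular values come in pairs, so $\gamma_1=1$. Let $\mathcal X$ be the orthogonal complement of one right singular vector for $\sigma_n(G_0)$. The singular subspace for $\sigma_n(Y(\theta))$ has dimension at least two and hence meets $\mathcal X$. Restricting $x$ and $x_0$ to $\mathcal X$ therefore does not change the minimum of $f$, and Theorem~\ref{thm:simple} holds on $\mathcal X$ with $\gamma_2$ in place of $\gamma_1$.}
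\end{remark}

\section{Several small singular values}\label{sec:mult}

Suppose now only that $\gamma_r\ge\gamma>\gamma_*$. Fix numbers $\varrho<\varrho_1<\varrho_2\le\frac32\varrho$ with $2\varrho_2^2K^2<1+\gamma$. Put
\[
\eps=1-\frac{2\varrho_2^2K^2}{1+\gamma},\qquad\omega_0=\frac{\eps}{24\varrho_2^2},
\]
and assume $\omega\le\omega_0$. Let $V$ be spanned by right singular vectors of $G_0$ for its $r$ smallest singular values. The subspaces $\mathcal X_a=\C a\oplus V^\perp$, for unit vectors $a\in V$, cover $\C^n$. On each of them (H) holds with $\varrho_2$ in place of $\varrho$.

To use Lemma~\ref{lem:conv} on $\mathcal X_a$ we need a starting point in the sublevel set, and $(0,a)$ need not be one. We find one by continuation. For $1/\|G_0a\|\le\tau\le1$ let
\[
Y_\tau(\theta)=Y(\theta)-(1-\tau)G_0aa^*,
\]
and let $f_\tau$ be the function~\eqref{f} for $Y_\tau$, with the same $\psi$ and with $x\in\mathcal X_a$. The vector $G_0a$ is orthogonal to $G_0V^\perp$. Hence $Y_\tau(0)$ has on $\mathcal X_a$ the singular value $\tau\|G_0a\|\ge1$, and all its other singular values are at least $\gamma$. So every $Y_\tau$ satisfies (H) with $\varrho_2$. At the smallest $\tau$ we have $f_\tau(0,a)\le\varrho^2$. The next lemma shows that the continuation meets no barrier.

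\begin{lemma}\label{lem:path}
If $\min f_1\le\varrho_1^2$, then $\min f_\tau\le\varrho_1^2$ for all $\tau\in[1/\|G_0a\|,1]$.
\end{lemma}
\begin{proof}
Write a unit vector in $\mathcal X_a$, up to phase, as $x=ca+sy$, with $c,s\ge0$ and a unit vector $y\in V^\perp$. If $f_\tau(\theta,x)\le\varrho_1^2$, then~\eqref{low}, applied to $Y_\tau$, gives $1+(\gamma^2-1)s^2\le\varrho_1^2K^2$. Since $\gamma^2-1>4\varrho_1^2K^2(\varrho_1^2K^2-1)$, we get
\begin{equation}\label{s}
s\le\frac1{2\varrho_1K}.
\end{equation}

Let $(\theta_1,c_1a+s_1y)$ minimize $f_1$. By~\eqref{s}, $c_1>0$. Consider the curve
\[
\theta=\tau\theta_1,\qquad x=\frac{c_1a+\tau s_1y}{\|c_1a+\tau s_1y\|}=ca+sy,\qquad F(\tau)=f_\tau(\theta,x).
\]
Since $F(1)\le\varrho_1^2$, it suffices to show that $F'(\tau)>0$ whenever $F(\tau)\le\varrho_1^2$.

We use the notation of Section~\ref{sec:simple} for $Y_\tau$, and write a dot for $\tau\,d/d\tau$. Then $\dot\theta=\theta$ and $\dot x=sy-s^2x$. Since $\tau cG_0a+sG_0y=Y_\tau(0)x$, we find
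\[
\dot v=\big(Y_\tau(0)+Y'(\theta)[\theta]\big)x+s\big(Y(\theta)-G_0\big)y-s^2v=(1-s^2)v+e,
\]
with $\|e\|\le s\kappa\|\theta\|+\omega\|\theta\|^2/2$. Hence $\dot\xi=(1-2s^2)\xi+sy^\star v+x^\star e$, and
\[
\tfrac12\dot F=\|\theta\|^2+(1-s^2)\|v\|^2+(1-2s^2)\psi_\theta(\xi)+P\re(u^*e)+s\re(\bar\zeta y^\star v)+\tfrac12\psi'_\theta[\theta](\xi).
\]
By~\eqref{s}, the second and third terms sum to at least $\phi^2/2$. We also have $P\le\varrho_1\phi$, $|\zeta|\le\varrho_1\sqrt{\psi_\theta(\xi)}$ and $\omega\varrho_1^2\le\frac1{24}$. So the last three terms are bounded in modulus by
\[
\tfrac12\phi\|\theta\|+\tfrac1{48}\|\theta\|^2,\qquad\tfrac14\phi^2,\qquad\tfrac1{48}\phi^2,
\]
respectively. Therefore
\[
\tfrac12\dot F\ge\|\theta\|^2+\tfrac14\phi^2-\tfrac12\phi\|\theta\|-\tfrac1{48}F\ge\big(\tfrac18-\tfrac1{48}\big)F>0 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mult}
Fix $\varrho\ge1$, $\kappa\ge0$, $r\ge1$ and $\gamma>\gamma_*$. There is $\omega_0=\omega_0(\varrho,\kappa,\gamma)>0$ with the following property. For every $(\varrho,\kappa,\omega_0)$-bounded problem with $\gamma_r\ge\gamma$, unstructured or structured, and every $0<\delta\le\frac12$, the number $\eta_w^{\mathbb S}(G,\lambda)$ can be computed to relative accuracy $\delta$ with one singular value decomposition and $O(\delta^{-2r}\log(1/\delta))$ steps of the form~\eqref{step}. For data in $\mathbb Q(i)$ this takes time polynomial in the input size and $1/\delta$.
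\end{theorem}
\begin{proof}
Take $\varrho_1,\varrho_2,\omega_0$ as above. All constants depend only on $\varrho,\kappa,\gamma,r$, and we may assume that $\delta$ is small.

Let $(\theta,c\hat a+sy)$ minimize $f$, with unit vectors $\hat a\in V$ and $y\in V^\perp$. By~\eqref{low}, $c^2\|G_0\hat a\|^2+s^2\gamma^2\le\varrho^2K^2<\gamma^2$. Hence $\|G_0\hat a\|\le\varrho K$. Cover the ball of radius $\varrho K$ in $G_0V$ to within $\delta$ by a grid of $O(\delta^{-2r})$ points. Map its nonzero points by $G_0^{-1}$, normalize them, and keep those $a$ with $\|G_0a\|\le\varrho_1K$. One of these vectors satisfies
\[
\|a-\hat a\|\le\|G_0(a-\hat a)\|=O(\delta).
\]
For this $a$ we have $f(\theta,ca+sy)\le\min f+O(\delta)\le\varrho_1^2$, so Lemma~\ref{lem:path} applies to it.

For each $a$ in the list, start at $(0,a)$ with $\tau=1/\|G_0a\|$ and alternate two operations.
\begin{enumerate}
\item[(a)] Apply to $f_\tau$ a fixed number of steps~\eqref{step}, with $\varrho_2$ in the definition of $L$. By Lemma~\ref{lem:conv}, this number can be chosen so that any value at most $\varrho_2^2$ falls below $(\varrho_1^2+\varrho_2^2)/2$ whenever $\min f_\tau\le\varrho_1^2$. If the value does not fall that far, discard $a$.
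\item[(b)] Increase $\tau$ by a fixed amount, but not beyond $1$. The function $\sqrt{f_\tau}$ is Lipschitz in $\tau$ with constant $\varrho\|G_0a\|\le\varrho_1^2K$. So the amount can be chosen to keep the value at most $\varrho_2^2$.
\end{enumerate}
After $O(1)$ rounds we reach $\tau=1$, and we then take $O(\log(1/\delta))$ further steps. By Lemma~\ref{lem:path}, the vector near $\hat a$ is never discarded. The smallest final value therefore lies between $\min f$ and $\min f+O(\delta)$. Since $\min f\ge K^{-2}$, the first assertion follows after dividing $\delta$ by a constant.

Polynomially many bits of working precision suffice. An approximate singular value decomposition is exact for a matrix $G_0+D$ with $D$ exponentially small, and adding $D$ to $Y$ changes $\sqrt f$ by at most $\varrho\|D\|$. Rounding a step adds an exponentially small term to the contraction in Lemma~\ref{lem:conv}. Both errors are absorbed by $\delta$ and by the fixed margins between $\varrho$, $\varrho_1$ and $\varrho_2$.
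\end{proof}

\section{NP-hardness below the threshold}\label{sec:hard}

Below the threshold, the minimizers of $f$ can form a whole sphere. A small further term then selects the best point of the sphere, and we make this selection encode the clique number ${\rm cl}(\Gamma)$ of a graph $\Gamma$. The tool is the theorem of Motzkin and Straus~\cite{MS}, whose use for hardness on spheres is standard~\cite{Ne}:
\begin{equation}\label{MS}
\max\Big\{\sum_{\{i,j\}\in\Gamma}y_i^2y_j^2:\ y\text{ real},\ \|y\|=1\Big\}=\frac12\Big(1-\frac1{{\rm cl}(\Gamma)}\Big).
\end{equation}
The sum is over the edges of $\Gamma$.

Let $\Gamma$ have $n-1$ vertices. Let $\theta=(\alpha,\beta)$, where $\alpha\in\R^{n-1}$ and $\beta$ has one real entry for each edge. For $\kappa_1>0$, $\gamma>1$ and small $\delta>0$ define
\[
M(\theta)=\begin{bmatrix}1&-\kappa_1\alpha^T\\\kappa_1\alpha&-\gamma I+\delta C(\beta)\end{bmatrix},\qquad
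C(\beta)=\sum_{\{i,j\}\in\Gamma}\beta_{ij}(e_ie_j^T+e_je_i^T),
\]
where the $e_i$ are the standard unit vectors. Then $\|C(\beta)\|\le\sqrt2\|\beta\|$ and $\|M'\|\le(\kappa_1^2+2\delta^2)^{1/2}$. For $\rho,\rho'\in[1,\varrho]$ let
\begin{equation}\label{psimodel}
\psi(\xi)=(\rho^2-1)(\re\xi)^2+(\rho'^2-1)(\operatorname{Im}\xi)^2,
\end{equation}
with $\rho'=\rho$ if $\star=T$. Let $F(\theta,x)$ be the function~\eqref{f} for $M$ and $\psi$, and put $K_1^2=1+\kappa_1^2$. We assume that $1+\gamma<2\rho^2K_1^2$. Then the strongly convex function
\[
\varphi(t)=1+(\gamma-1)t-\frac{\kappa_1^2}{K_1^2}\,t(1+\gamma-t)+(\rho^2-1)\max\{1-t,0\}^2
\]
has its minimum at
\[
t_*=\frac{2\rho^2K_1^2-1-\gamma}{2(\rho^2K_1^2-1)}\in(0,1).
\]

\begin{lemma}\label{lem:model}
We have
\[
\min F=\varphi(t_*)-\frac{\delta^2t_*^2}{2K_1^4}\Big(1-\frac1{{\rm cl}(\Gamma)}\Big)+O(\delta^3).
\]
The implied constant depends only on $\varrho,\kappa_1,\gamma$ and a positive lower bound for $2\rho^2K_1^2-1-\gamma$.
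\end{lemma}
\begin{proof}
Let $F_0(\alpha,x)$ be the value of $F$ at $\beta=0$. Choose the phase of $x$ so that $x=(c,a+ib)$, with $c\ge0$ and $a,b$ real, and put $t=(1+\gamma)(1-c^2)$. For either choice of $\star$ we have $\re(x^\star M(\alpha,0)x)\ge1-t$, and $x^\star M(\alpha,0)x=1-t$ if $b=0$. Also
\[
\|M(\alpha,0)x\|^2=1+(\gamma-1)t-2\kappa_1(1+\gamma)c\,a^T\alpha+\kappa_1^2\big(c^2\|\alpha\|^2+(a^T\alpha)^2+(b^T\alpha)^2\big).
\]
Add $\|\alpha\|^2$, drop $(b^T\alpha)^2$, and complete the square in $\alpha$. With $D=K_1^2-\kappa_1^2\|b\|^2$, the terms involving $\alpha$ are smallest at $\alpha_x=\kappa_1(1+\gamma)ca/D$, where they equal $-\kappa_1^2(1+\gamma)^2c^2\|a\|^2/D$. Since $\|a\|^2/D\le(1-c^2)/K_1^2-\|b\|^2/K_1^4$, we get
\begin{equation}\label{growth}
F_0(\alpha,x)\ge\varphi(t)+\|\alpha-\alpha_x\|^2+\frac{\kappa_1^2(1+\gamma)^2}{K_1^4}c^2\|b\|^2 .
\end{equation}
Equality holds if $b=0$, $\alpha=\alpha_x$ and $t\le1$. So $\min F_0=\varphi(t_*)$, and the minimizers form the sphere
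\[
\mathcal S=\Big\{(\alpha,x):\ x=(c_*,s_*y),\ \alpha=\frac{\kappa_1(1+\gamma)c_*s_*}{K_1^2}\,y,\ y\in\R^{n-1},\ \|y\|=1\Big\},
\]
where $s_*^2=1-c_*^2=t_*/(1+\gamma)$. By~\eqref{growth} and the strong convexity of $\varphi$, every point with $F_0\le\varphi(t_*)+O(\delta^2)$ lies within $O(\delta)$ of $\mathcal S$.

The function $F$ is quadratic in $\beta$:
\[
F=F_0+\|\beta\|^2+2\delta\,g(\alpha,x)^T\beta+\delta^2Q(\beta),\qquad0\le Q(\beta)\le2\varrho^2\|\beta\|^2 .
\]
Here $g^T\beta=\re\big(p^*\operatorname{diag}(0,C(\beta))x\big)$, where $p=M(\alpha,0)x+\zeta x^\#$ and $\zeta$ is as in Section~\ref{sec:simple}. As $\min F\le\varrho^2$, we may assume $\|\alpha\|\le\varrho$. There $g$ is bounded and Lipschitz, with constants independent of $\Gamma$. Minimizing over $\beta$ gives $F_0-\delta^2\|g\|^2+O(\delta^4)$. Hence a minimizer of $F$ has $(\alpha,x)$ within $O(\delta)$ of $\mathcal S$, and
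\[
\min F=\varphi(t_*)-\delta^2\max_{\mathcal S}\|g\|^2+O(\delta^3).
\]
On $\mathcal S$ we have $\zeta=(\rho^2-1)(1-t_*)$, and the lower block of $p$ is
\[
\Big(\frac{\kappa_1^2(1+\gamma-t_*)}{K_1^2}-\gamma+\zeta\Big)s_*y=-\frac{1+\gamma}{2K_1^2}\,s_*y .
\]
Thus $g_{ij}=-t_*y_iy_j/K_1^2$, and~\eqref{MS} completes the proof.
\end{proof}

It remains to realize $M$ and $\psi$ by structured RMPs.

\begin{theorem}\label{thm:hard}
Fix a structure from Table~\ref{tab} and a value $\varrho$ from its last column. Fix $\kappa>0$, $\omega>0$, $\gamma<\gamma_*$ and $r\ge1$, with $r\ge2$ in the skew-symmetric case. Then it is NP-hard to approximate $\eta_w^{\mathbb S}(G,\lambda)$ to relative accuracy $n^{-9}$ on $(\varrho,\kappa,\omega)$-bounded problems with $\gamma_r\ge\gamma$. This holds even if $d=1$, every $q_j$ is quadratic, and only one coefficient of each $w_j$ is perturbed.
\end{theorem}
\begin{proof}
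Increasing $\gamma$ if necessary, we may assume that it is rational and that $1<\gamma<\gamma_*$. Choose a rational $\kappa_1\in(0,\kappa)$ with $1+\gamma<2\varrho^2K_1^2$. Given a graph, take $\delta=n^{-3}$ and write $M(\theta)=M_0+\sum_{j=1}^m\theta_jM_j$. The matrix $M_0$ is real symmetric, and each $M_j$ is real symmetric or real skew-symmetric. We may assume that $n$ is large.

The substitutions $G\mapsto iG$ and $G(z)\mapsto G(iz)$ carry the Hermitian, skew-Hermitian, $*$-even and $*$-odd problems isometrically to one another. Of these four we therefore treat only the $*$-even one.

\emph{Construction for $\varrho>1$.} Choose $\ell_\pm$ and a real rational $\lambda$ from the following table. Then $\ell_+(z)X$ has the required structure for real symmetric $X$, and $\ell_-(z)X$ has it for real skew-symmetric $X$.
\[
\begin{array}{l|cccc}
&\ell_+&\ell_-&\lambda&\rho_\infty^2\\\hline
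\text{T-even}&1&z&\lambda>0&1+\lambda^2\\
*\text{-even}&1&z&\lambda>1&1+\lambda^2\\
\text{T-odd}&z&1&\lambda>0&1+\lambda^{-2}\\
\text{palindromic}&1+z&1-z&-1<\lambda<0&(1-\lambda)^2/(1+\lambda)^2
\end{array}
\]
The range of $\varrho$ allows us to arrange that $(1+\gamma)/(2K_1^2)<\rho_\infty^2<\varrho^2$.

Let $\ell_j=\ell_\pm$ according as $M_j^T=\pm M_j$. For a large integer $\nu$ and $j=1,\dots,m$ put
\[
w_j(z;\theta)=\frac{\ell_j(z)}{z^2+\nu+j+\theta_j},\qquad\text{or}\qquad
w_j(z;\theta)=\frac{z\,\ell_j(z)}{z^2+(\nu+j+\theta_j)z+1}
\]
in the palindromic cases. The row $\Lambda(0)$ is real and $\mathbb S_1$ is closed under conjugation, so $\psi_0$ has the form~\eqref{psimodel}, with $\rho^2$ rational.

If the $w_j$ are omitted from $\Lambda$ and $N$, then~\eqref{psi} gives $\rho=\rho_\infty$. It also gives $\rho'=\rho$ for $\star=T$, $\rho'^2=1+\lambda^{-2}<2$ in the $*$-even case, and $\rho'=1$ in the $*$-palindromic case. Now $\sum_j|w_j(\lambda;0)|^2=O(1/\nu)$. So we can fix $\nu$, independently of the graph, such that $\varrho-\rho$, $\varrho-\rho'$ and $2\rho^2K_1^2-1-\gamma$ exceed a fixed positive number.

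Let $\sigma_0=2^{-n}$, and let $\hat N$ be rational with $|\hat N/N(0)-1|\le\sigma_0$. Set
\[
E_j=\frac{\hat NM_j}{\partial_{\theta_j}w_j(\lambda;0)},\qquad A_0+zA_1=\ell_+(z)X_++\ell_-(z)X_- ,
\]
where the real matrices $X_\pm=\pm X_\pm^T$ are determined by $G(\lambda)=\sigma_0\hat NM_0$. This RMP has the required structure, it is constructed in polynomial time, and $\gamma_r=\gamma$.

\emph{Construction for $\varrho=1$.} Replace $M$ by $\operatorname{diag}(1,-I)M$. This matrix is real symmetric, and it has the same function $F$ when $\psi=0$. Use the construction above with $\ell_+$ only. Take $\ell_+=1+z$ and $\lambda=1$ in the palindromic cases, and $\ell_+=1$ and $\lambda=0$ otherwise. Then $\psi_\theta=0$ for all $\theta$, so $\rho=1$.

In the skew-symmetric case, replace each coefficient $X$ by $\left[\begin{smallmatrix}0&X\\-X&0\end{smallmatrix}\right]$. This doubles the multiplicity of each singular value of $Y(\theta)$ and changes neither $\min f$ nor the bounds.

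\emph{The reduction.} On the ball $\|\theta\|\le4\varrho$, the differences
\[
Y(\sigma_0\theta)/\sigma_0-M(\theta)\qquad\text{and}\qquad\psi_{\sigma_0\theta}-\psi_0,
\]
together with their first two derivatives, are bounded by $\sigma_0n^{O(1)}$. Here $Y$ and $\psi$ are unscaled. Also $\sigma=\sigma_0(1+O(\sigma_0))$. For large $n$ the problem is therefore $(\varrho,\kappa,\omega)$-bounded, and Lemmas~\ref{lem:red} and~\ref{lem:model} give
\[
\frac{\eta_w^{\mathbb S}(G,\lambda)^2}{\sigma_0^2}=\varphi(t_*)-\frac{t_*^2}{2K_1^4n^6}\Big(1-\frac1{{\rm cl}(\Gamma)}\Big)+O(n^{-9}).
\]
The numbers $t_*$ and $\varphi(t_*)$ are known rationals, and $t_*$ is bounded away from $0$. The possible values of $1/{\rm cl}(\Gamma)$ differ by at least $n^{-2}$. Hence an approximation of $\eta_w^{\mathbb S}$ with relative error $n^{-9}$ determines ${\rm cl}(\Gamma)$, whose computation is NP-hard.
\end{proof}

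\begin{remark}{\rm
For T-palindromic RMPs and $\varrho>1$, the construction uses some skew-symmetric $E_j$, whereas~\cite{PS} admits only symmetric ones. For that smaller class Theorems~\ref{thm:simple} and~\ref{thm:mult} hold as stated, but we have shown the threshold to be sharp only for $\varrho=1$.}
\end{remark}

\begin{remark}{\rm
Apart from the complexity counts, Sections~\ref{sec:prelim}--\ref{sec:mult} use only the symmetry of the $w_j$ and the smooth dependence of $w_j(\lambda;\theta)$ on $\theta$. They therefore also apply to other nonlinear eigenvalue problems of the form~\eqref{rmp}, for example with uncertain delays, $w_j(z;\theta)=e^{-(\tau_j+\theta_j)z}$.}
\end{remark}

\section{Conclusion}

When the scalar functions of an RMP are perturbed, computing the eigenvalue backward error is NP-hard, with or without symmetry. For small backward errors it becomes tractable once a fixed number of small singular values of $G(\lambda)$ is set aside and the others exceed $\sigma_n$ by a fixed factor larger than $2\varrho^2(1+\kappa^2)-1$. For $\kappa>0$ and the values of $\varrho$ in Table~\ref{tab}, no smaller factor suffices unless ${\rm P}={\rm NP}$. We have not treated the boundary case $\gamma=\gamma_*$, and we have not tried to optimize the constants $\mu$, $L$ and $\omega_0$.

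\end{document}
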